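# Equilibrium selection by a smoothing method for jointly convex generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lai, Hou and Wen compute normalized Nash equilibria by smoothing a complementarity reformulation of the regularized Nikaido-Isoda problem. We ask which equilibrium the smoothing selects when there are several. We assume twice continuously differentiable data, costs convex in each player's own variables, and a compact convex strategy set with a Slater point. For almost every linear perturbation of the costs, global solutions of the smoothed problems accumulate only at equilibria with the largest number of active constraints, and they minimize an explicit second-order functional among these. In finite games, the selected equilibria are strict whenever a strict equilibrium exists. For quadratic games on polytopes, we find the exact first-order selection criterion without any nondegeneracy assumption. For quadratic games on boxes with scalar players and a convex potential, the equilibria that attract local solutions are exactly the vertices of the equilibrium set. Computing a limit of global solutions is NP-hard, even for linear costs with bounds and one shared constraint.

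**Keywords:** generalized Nash equilibrium problem; normalized Nash equilibrium; Nikaido-Isoda function; smoothing method; equilibrium selection

## 1 Introduction

We study the generalized Nash equilibrium problem (GNEP) with jointly convex constraints. There are $N$ players. Player $\nu$ chooses a block $x^\nu$ of the vector $x=(x^\nu,x^{-\nu})\in\Re^n$ and, given the other blocks, solves

$$\min_{x^\nu}\ \theta^\nu(x^\nu,x^{-\nu})\quad\text{s.t. }(x^\nu,x^{-\nu})\in X:=\{x\in\Re^n\mid g(x)\le 0\},\tag{1.1}$$

where $g:\Re^n\to\Re^m$. The normalized Nash equilibria are the simultaneous solutions at which all players have a common multiplier vector.

Von Heusinger and Kanzow [2] characterized these equilibria as the global minimizers of a regularized Nikaido-Isoda value function. Lai, Hou and Wen [1] wrote that minimization as a mathematical program with complementarity constraints (MPCC) and smoothed the complementarity conditions. They proved C-stationarity of limits under MPCC-LICQ, and M-stationarity under an additional second-order condition. Smoothing of this type was analyzed by Facchinei, Jiang and Qi [3] and by Fukushima and Pang [4], and Bouza and Still [5] obtained local rates. Stein and Still [6] used its interpretation as a barrier method for the inner problem. Recent error estimates for barrier smoothing of bilevel programs appear in [7, 8]. These results do not distinguish between global solutions of the limit problem, and in [1] every normalized equilibrium is a global solution.

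For other methods, the choice among several solutions is well understood. Tikhonov regularization of a monotone problem selects the solution of least norm [9, 10]. The central path of a linear program selects the analytic center of the optimal face [11], where as few constraints as possible are active. Methods that optimize a prescribed criterion over the equilibria are given in [12, 13], and solver-dependent selection in zero-sum games is studied experimentally in [14]. To our knowledge, the question has not been asked for the method of [1].

We show that this method has a built-in preference opposite to that of the central path: it favors active constraints. Call an equilibrium *selected* if it is a limit of global solutions of the smoothed problems. Under the smoothness, convexity, compactness and Slater conditions of Assumption 2.1, we prove the following.

- A selected equilibrium has at least half as many active constraints as any other equilibrium, and the factor one half is sharp (Theorem 3.1, Example 4.2).
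- Suppose that some equilibrium with the most active constraints is strictly complementary, as is generically the case. Then every selected equilibrium is of this kind and minimizes an explicit functional among them (Theorem 3.2). No monotonicity, isolatedness or linear independence is needed.
- For quadratic costs and affine constraints, every selected equilibrium maximizes an index defined by a model problem on the critical cone, however degenerate the game is (Theorem 3.3).
- For quadratic games on boxes with scalar players and a convex potential, the equilibria that are limits of the second-order points used in [1] are exactly the vertices of the equilibrium set (Theorem 3.4). This fails on general polytopes (Example 4.4).

Selecting minimizers through successive terms of an expansion is an idea from [15, 16]. Our estimates at a fixed equilibrium are close to the analysis of degenerate barrier paths by Wright and Orban [17]. The additional ingredient here is a set of matching lower bounds along arbitrary sequences of outer points, which allows different equilibria to be compared.

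Section 2 collects assumptions and known facts. Section 3 contains the selection theorems, Section 4 gives examples, and Section 5 closes with remarks.

We write $s_i=-g_i$ for the slacks, $I(x)=\{i\mid s_i(x)=0\}$ for the active set, and $|I|$ for the cardinality of $I$. A repeated constraint is counted each time it is listed. The columns of $\nabla g$ are the gradients $\nabla g_i$, $E$ is the identity matrix, $P_C$ is the Euclidean projection onto $C$, and $\|d\|_Q^2=d^TQd$. Limits are taken along sequences $\mu\to0^+$, whose index is suppressed.

## 2 Preliminaries

The following conditions are in force unless we say otherwise.

**Assumption 2.1**

(i) Each $\theta^\nu$ is twice continuously differentiable and convex in $x^\nu$.

(ii) Each $g_i$ is twice continuously differentiable and convex, $X$ is compact, and $g(x^\circ)<0$ for some $x^\circ$.

Fix $\alpha>0$ and put

$$\Psi_\alpha(x,y)=\sum_{\nu=1}^N\big[\theta^\nu(x)-\theta^\nu(y^\nu,x^{-\nu})\big]-\frac\alpha2\|x-y\|^2,\qquad V_\alpha(x)=\max_{y\in X}\Psi_\alpha(x,y).$$

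Let $F(x)=(\nabla_{x^\nu}\theta^\nu(x))_{\nu}$ and $Q(x)=\alpha E+\operatorname{diag}(\nabla^2_{x^\nu x^\nu}\theta^\nu(x))_\nu$. Then

$$\Psi_\alpha(x,x)=0,\qquad \nabla_y\Psi_\alpha(x,x)=-F(x),\qquad \nabla^2_{yy}\Psi_\alpha(x,x)=-Q(x).$$

The set $S$ of normalized Nash equilibria, called simply *equilibria* below, consists of the points $x\in X$ with $F(x)^T(z-x)\ge0$ for all $z\in X$. It is nonempty and compact [9]. The function $V_\alpha$ is continuous and nonnegative on $X$, and its zero set in $X$ is $S$ [2].

For $x\in S$, the Slater condition makes

$$\Lambda(x)=\{\lambda\ge0\mid F(x)+\nabla g(x)\lambda=0,\ \lambda_i=0\text{ for }i\notin I(x)\}$$

a nonempty polytope. Let $I_+(x)$ be the set of indices that are positive in some element of $\Lambda(x)$, and let $I_0(x)=I(x)\setminus I_+(x)$. We call $x$ *strictly complementary* if $I_0(x)=\emptyset$.

We use two facts from linear programming. First, a solvable linear program has a strictly complementary primal-dual solution [18]. Applied to $\min\{F(x)^Te\mid\nabla g_i(x)^Te\le0,\ i\in I(x)\}$, this gives a vector $e$ with

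$$\nabla g_i(x)^Te=0\quad(i\in I_+(x)),\qquad \nabla g_i(x)^Te<0\quad(i\in I_0(x)).\tag{2.1}$$

Second, Hoffman's bound [19] states that the distance to the solution set of a consistent finite linear system is at most a constant times the violation of the system.

The smoothed problem of [1], with smoothing parameter $\epsilon=4\mu$, is

$$\begin{aligned}\min_{x,y,\lambda}\ &\Psi_\alpha(x,y)\\ \text{s.t. }&g(x)\le0,\qquad \nabla_y\Psi_\alpha(x,y)=\nabla g(y)\lambda,\\ &\lambda_i+s_i(y)-\sqrt{(\lambda_i-s_i(y))^2+4\mu}=0,\quad i=1,\dots,m.\end{aligned}\tag{2.2}$$

The last equations mean that $\lambda_i>0$ and $\lambda_is_i(y)=\mu$.

**Definition 2.1** A point is *selected* if it is the limit of the $x$-components of global solutions of (2.2) along some sequence $\mu\to0^+$.

## 3 Problem reduction and the selected equilibria

As in [6], the equality constraints of (2.2) say that $y$ is the unique maximizer $y_\mu(x)$ of $\Psi_\alpha(x,\cdot)+\mu\sum_i\log s_i(\cdot)$. This maximizer is continuously differentiable in $x$. Hence (2.2) reduces to

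$$\min_{x\in X}\ W_\mu(x):=\Psi_\alpha(x,y_\mu(x)).$$

The duality gap of the inner barrier problem is $m\mu$, so

$$V_\alpha-m\mu\le W_\mu\le V_\alpha.\tag{3.1}$$

Consequently $\min_XW_\mu\le0$, selected points exist, and they belong to $S$.

From now on we abbreviate $y=y_\mu(x)$, $\lambda_i=\mu/s_i(y)$ and $d=y-x$.

**Lemma 3.1** *For $x\in X$ and $\mu>0$, define*

$$A(t)=-\nabla^2_{yy}\Psi_\alpha(x,x+td)+\sum_i\lambda_i\nabla^2g_i(x+td),$$

*and put $H=2\int_0^1tA(t)\,dt$ and $\tilde H=\int_0^1A(t)\,dt$. Then $H,\tilde H\succeq\alpha E$, and*

$$W_\mu(x)=\frac12d^THd-\mu\sum_{i=1}^m\Big(1-\frac{s_i(x)}{s_i(y)}\Big),\tag{3.2}$$

$$\tilde Hd=-F(x)-\nabla g(x)\lambda.\tag{3.3}$$

*Proof* Convexity gives $A(t)\succeq\alpha E$. The function $\ell(z)=\Psi_\alpha(x,z)+\sum_i\lambda_is_i(z)$ satisfies

$$\nabla\ell(y)=0,\qquad \ell(y)=W_\mu(x)+m\mu,\qquad \ell(x)=\sum_i\lambda_is_i(x),$$

and $\nabla\ell(x)=-F(x)-\nabla g(x)\lambda$. Expand $\ell(x)$ and $\nabla\ell(x)$ about $y$ with integral remainders. □

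Identity (3.2) explains the preference for active constraints, since each constraint active at $x$ contributes $-\mu$. The next lemma localizes it.

**Lemma 3.2** *Let $\mu\to0^+$ and $X\ni x\to\bar x$, with $W_\mu(x)\le C\mu$ for a constant $C$. Then $\bar x\in S$, $d=O(\sqrt\mu)$, and the ratios $s_i(x)/s_i(y)$ are bounded. The multipliers $\lambda$ are bounded and accumulate only in $\Lambda(\bar x)$. Moreover,*

$$W_\mu(x)+\mu|I(\bar x)|=\frac12d^THd+\mu\, b(\bar x)^Td+\sum_{i\in I(\bar x)}\lambda_is_i(x)+o(\mu\|d\|),\tag{3.4}$$

*where $b(\bar x)=\sum_{j\notin I(\bar x)}\nabla g_j(\bar x)/s_j(\bar x)$.*

*Proof* By (3.1), $V_\alpha(\bar x)=0$. By (3.2),

$$\frac\alpha2\|d\|^2+\mu\sum_i\frac{s_i(x)}{s_i(y)}\le(C+m)\mu,$$

which bounds $d$ and the ratios. The concave function $\ell$ is maximal at $y$, so $\sum_i\lambda_is_i(x^\circ)\le\ell(y)-\Psi_\alpha(x,x^\circ)$. Thus $\lambda$ is bounded. For $j\notin I(\bar x)$ we have $\lambda_j=O(\mu)$, and (3.3) then places the accumulation points in $\Lambda(\bar x)$. Finally, the term of (3.2) with index $j\notin I(\bar x)$ equals $\mu(g_j(y)-g_j(x))/s_j(y)$. Summing these terms gives $\mu b(\bar x)^Td+o(\mu\|d\|)$. □

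In the proofs below, $I$, $I_+$, $I_0$, $b$ and $a_i:=\nabla g_i(\bar x)$ refer to the limit point $\bar x$. Define

$$m^*=\max_{x\in S}|I(x)|,\qquad h(x)=|I_+(x)|+\tfrac12|I_0(x)|\quad(x\in S).$$

**Theorem 3.1**

(i) *For every $\bar x\in S$, $W_\mu(\bar x)=-\mu h(\bar x)+o(\mu)$.*

(ii) *Every selected equilibrium $\bar x$ satisfies $|I(\bar x)|\ge\max_Sh\ge m^*/2$.*

*Proof* (i) Take $x=\bar x$. Lemma 3.2 applies because $W_\mu(\bar x)\le0$. Choose $\bar\lambda\in\Lambda(\bar x)$ positive on $I_+$. Concavity of $\Psi_\alpha(\bar x,\cdot)$ and convexity of $g$ give

$$-m\mu\le W_\mu(\bar x)\le-F(\bar x)^Td=\sum_{i\in I_+}\bar\lambda_ia_i^Td\le-\sum_{i\in I_+}\bar\lambda_is_i(y).$$

Since $s_i(y)=-a_i^Td+O(\mu)$ for $i\in I$, it follows that

$$a_i^Td=O(\mu)\qquad(i\in I_+).\tag{3.5}$$

It suffices to consider a subsequence along which $\lambda\to\hat\lambda\in\Lambda(\bar x)$. By (3.3),

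$$d^T\tilde Hd=\sum_i(\hat\lambda_i-\lambda_i)a_i^Td.$$

The terms with $i\in I_+$ are $o(\mu)$ by (3.5), and those with $i\notin I$ are $O(\mu^{3/2})$. For $i\in I_0$ we have $\hat\lambda_i=0$, so the term equals $\lambda_i(s_i(y)+O(\mu))=\mu+o(\mu)$. As $H-\tilde H\to0$, we obtain $d^THd=\mu|I_0|+o(\mu)$. Substitution in (3.4) proves (i).

(ii) Let global minimizers $x$ converge to $\bar x$. For every $x'\in S$, (3.4) and (i) give

$$-\mu|I(\bar x)|+o(\mu)\le W_\mu(x)\le W_\mu(x')=-\mu h(x')+o(\mu).$$

The second inequality in (ii) follows from $h\ge|I|/2$. □

We next identify the term that breaks ties. Let $\bar x\in S$ be strictly complementary, and let $\lambda^c$ be the unique maximizer of $\sum_{i\in I}\log\lambda_i$ over $\Lambda(\bar x)$. By the Lagrange multiplier rule and concavity, a vector $\hat\lambda\in\Lambda(\bar x)$ that is positive on $I$ equals $\lambda^c$ if and only if the system

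$$a_i^Tp=-1/\hat\lambda_i\qquad(i\in I)\tag{3.6}$$

has a solution $p$. With $H^c=Q(\bar x)+\sum_i\lambda_i^c\nabla^2g_i(\bar x)$, we may therefore define

$$R(\bar x)=\min_p\Big\{\frac12p^TH^cp+b(\bar x)^Tp\ \Big|\ a_i^Tp=-\frac1{\lambda_i^c},\ i\in I\Big\}.\tag{3.7}$$

Let $S^*$ be the set of strictly complementary equilibria with $m^*$ active constraints.

**Theorem 3.2** *Suppose that $S^*\neq\emptyset$. Then every selected equilibrium belongs to $S^*$ and minimizes $R$ over $S^*$. Moreover,*

$$\min_XW_\mu=-m^*\mu+\mu^2\min_{S^*}R+o(\mu^2).$$

*Proof* *Step 1: a lower bound.* Suppose that $X\ni x\to\bar x$ and

$$W_\mu(x)\le-\mu|I(\bar x)|+C\mu^2.\tag{3.8}$$

We claim that $\bar x$ is strictly complementary and that

$$\liminf\ \mu^{-2}\big(W_\mu(x)+\mu|I(\bar x)|\big)\ge R(\bar x).\tag{3.9}$$

By (3.4), there is a constant $C'$ with

$$\frac\alpha2\|d\|^2-C'\mu\|d\|+\mu\sum_{i\in I}\frac{s_i(x)}{s_i(y)}\le C\mu^2.$$

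Hence $d=O(\mu)$, and $s_i(x)/s_i(y)=O(\mu)$ for $i\in I$. For these indices,

$$(1+O(\mu))\,s_i(y)=s_i(y)-s_i(x)=-a_i^Td+o(\mu).$$

Take any subsequence along which $d/\mu\to p$ and $\lambda\to\hat\lambda$. Multiplying the last relation by $\lambda_i/\mu$ and passing to the limit gives $1=-\hat\lambda_ia_i^Tp$. Thus $\hat\lambda$ is positive on $I$, and (3.6) holds. It follows that $\bar x$ is strictly complementary, $\hat\lambda=\lambda^c$, $H$ and $\tilde H$ tend to $H^c$, and $p$ is feasible in (3.7). The sum in (3.4) is nonnegative, so (3.9) follows.

*Step 2: the value at a strictly complementary equilibrium.* Let $\bar x$ be such an equilibrium, take $x=\bar x$, and put $L=\{u\mid a_i^Tu=0,\ i\in I\}$. By (3.5), $d=P_Ld+O(\mu)$. Since $F(\bar x)\perp L$, projecting (3.3) onto $L$ gives

$$P_L(\tilde Hd+\mu b)=o(\mu).\tag{3.10}$$

Taking the inner product with $P_Ld$ yields $\alpha\|P_Ld\|^2\le O(\mu)\|P_Ld\|$. So $d=O(\mu)$, and (3.4) shows that (3.8) holds.

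By Step 1 and (3.10), every accumulation point $p$ of $d/\mu$ is feasible in (3.7) and satisfies $P_L(H^cp+b)=0$. It is therefore the minimizer in (3.7). The sum in (3.4) now vanishes, and we obtain

$$W_\mu(\bar x)=-\mu|I(\bar x)|+\mu^2R(\bar x)+o(\mu^2).\tag{3.11}$$

*Step 3: comparison.* Let global minimizers $x$ converge to $\bar x$, and let $x'\in S^*$. Since $h(x')=m^*$, Theorem 3.1 gives $|I(\bar x)|=m^*$. By (3.11),

$$W_\mu(x)\le W_\mu(x')=-m^*\mu+\mu^2R(x')+o(\mu^2).$$

Step 1 shows that $\bar x\in S^*$ and $R(\bar x)\le R(x')$. Every sequence of minimizers has a convergent subsequence, so the same bounds give the expansion of the optimal value. □

The hypothesis of Theorem 3.2 holds generically. Results of the following type are familiar; the proof uses the Minty parametrization, as Drusvyatskiy and Lewis [20] do for convex optimization.

**Proposition 3.1** *For Lebesgue almost every $c\in\Re^n$, all equilibria of the game with costs $\theta^\nu(x)+(c^\nu)^Tx^\nu$ are strictly complementary.*

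*Proof* Let $\bar x$ be an equilibrium of the perturbed game with $I_0\ne\emptyset$, and put $z=\bar x-F(\bar x)-c$. Then $P_X(z)=\bar x$ and $c=P_X(z)-z-F(P_X(z))$. The right-hand side is a Lipschitz function of $z$, so it maps null sets to null sets. By Rademacher's theorem, it is enough to show that $P_X$ is not differentiable at $z$.

Suppose that it has derivative $J$ there. For $i\in I$, the function $g_i\circ P_X$ is maximal at $z$, so $a_i^TJ=0$. Choose $e\ne0$ as in (2.1), and replace it by its projection onto the span of $\{a_i\}_{i\in I}$. Then $e^TJe=0$. Firm nonexpansiveness of $P_X$ gives $\|Je\|^2\le e^TJe$, and hence $x_t:=P_X(z+te)=\bar x+o(t)$.

For small $t>0$,

$$z+te-x_t=\sum_{i\in I}\lambda_i^t\nabla g_i(x_t),$$

where $\lambda^t\ge0$ is bounded by the Slater condition. Take the inner product with $e$. Since $(z-\bar x)^Te=0$ and $a_i^Te\le0$, we get $t\|e\|^2\le o(t)$, a contradiction. □

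Consider now the mixed extension of a finite game. We identify the affine hull of each simplex isometrically with a Euclidean space and take the probabilities as the slacks. The multiplier of an unused action $a$ of player $\nu$ is then the loss $\delta_{\nu a}\ge0$ from deviating to it. So strict complementarity means that the equilibrium is quasi-strict. For almost all payoffs, every equilibrium has this property [21].

**Corollary 3.1** *In a finite game the following hold.*

(i) *If all equilibria are quasi-strict, every selected equilibrium has the smallest total support size among all Nash equilibria.*

(ii) *If a strict equilibrium exists, every selected equilibrium is strict and minimizes, among the strict equilibria,*

$$R=\sum_{\nu}\Big[\sum_a\frac1{\delta_{\nu a}}+\frac\alpha2\sum_a\frac1{\delta_{\nu a}^2}+\frac\alpha2\Big(\sum_a\frac1{\delta_{\nu a}}\Big)^2\Big],$$

*where $a$ ranges over the unused actions of player $\nu$.*

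*Proof* Active constraints correspond to unused actions, which gives (i). In (ii), $S^*$ is the set of strict equilibria. The constraints of (3.7) assign the component $1/\delta_{\nu a}$ of $p$ to each unused action, and hence $-\sum_a1/\delta_{\nu a}$ to the used one. Also $H^c=\alpha E$, and all inactive slacks equal 1. □

In a symmetric $2\times2$ coordination game, a symmetric strict equilibrium with deviation loss $\delta$ has $R=2/\delta+2\alpha/\delta^2$. If the two losses differ, the method therefore selects the risk-dominant equilibrium of Harsanyi and Selten [22], for every $\alpha$. In asymmetric games the two criteria can disagree: the losses $(3,3)$ give a smaller $R$ than $(1,100)$, although their product is smaller.

Without strict complementarity, a displacement of order $\sqrt\mu$ from an equilibrium can lower $W_\mu$ by an amount of order $\mu$. So $h$ need not be the selection criterion. We determine the correct one in the following setting.

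**Assumption 3.1** The $g_i$ are affine and the $\theta^\nu$ are polynomials of degree at most two.

Now $Q$ and the Jacobian $M$ of $F$ are constant, $H=\tilde H=Q$, and

$$\Psi_\alpha(x,y)=-F(x)^T(y-x)-\tfrac12\|y-x\|_Q^2.\tag{3.12}$$

For $\bar x\in S$, put $\sigma_i(u)=-a_i^Tu$ and

$$L=\{u\mid\sigma_i(u)=0,\ i\in I_+\},\qquad K=\{u\in L\mid\sigma_i(u)\ge0,\ i\in I_0\}.$$

For $u\in K$, let $v$ be the unique maximizer over $L$ of

$$-(Mu)^T(v-u)-\tfrac12\|v-u\|_Q^2+\mu\sum_{i\in I_0}\log\sigma_i(v).$$

The domain is nonempty by (2.1). Let $w_\mu(u)$ be the value of the first two terms at $v$, and define

$$\kappa(\bar x)=|I_+|-\inf_{u\in K}w_1(u).$$

For a given game, $\kappa$ depends only on the pair $(I_+,I_0)$, so it takes finitely many values.

**Theorem 3.3** *Let Assumption 3.1 hold.*

(i) *On $S$ we have $h\le\kappa\le|I|$. If $M=0$, then $\kappa=h$.*

(ii) *Every selected equilibrium maximizes $\kappa$ over $S$, and*

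$$\min_XW_\mu=-\mu\max_S\kappa+o(\mu).$$

*Proof* Scaling gives $w_\mu(u)=\mu w_1(u/\sqrt\mu)$. The optimality condition for $v$ is

$$P_L\Big[Mu+Q(v-u)+\sum_{i\in I_0}\frac{\mu}{\sigma_i(v)}a_i\Big]=0.\tag{3.13}$$

Taking the inner product with $v-u$, we obtain

$$w_\mu(u)=\frac12\|v-u\|_Q^2-\mu\sum_{i\in I_0}\Big(1-\frac{\sigma_i(u)}{\sigma_i(v)}\Big).\tag{3.14}$$

Thus $\kappa\le|I|$. Adding the definition of $w_1$ to (3.14) gives

$$2w_1(u)=-|I_0|-(Mu)^T(v-u)+\sum_{i\in I_0}\frac{\sigma_i(u)}{\sigma_i(v)}.\tag{3.15}$$

Hence $w_1(0)=-|I_0|/2$, and this is the infimum when $M=0$. This proves (i).

For (ii), consider a sequence $x\to\bar x$ as in Lemma 3.2. We first show that

$$s_i(y)=O(\mu),\qquad s_i(x)=O(\mu)\qquad(i\in I_+).\tag{3.16}$$

Choose $\bar\lambda\in\Lambda(\bar x)$ positive on $I_+$, and let $\zeta=\sum_i\bar\lambda_is_i(y)$. By Hoffman's bound, the face $\Phi=\{z\in X\mid s_i(z)=0,\ i\in I_+\}$ contains a point $z$ with $\|y-z\|=O(\zeta)$. We have $F(\bar x)^T(y-z)=\zeta$ and $F(x)+Qd\to F(\bar x)$. So (3.3) gives

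$$(1+o(1))\zeta=(F(x)+Qd)^T(y-z)=\sum_i\lambda_i(s_i(y)-s_i(z))\le m\mu.$$

This proves the first estimate in (3.16). The second follows because $s_i(x)/s_i(y)$ is bounded.

Since $\Phi-\bar x\subseteq K$, Hoffman's bound now provides $u\in K$ with $x=\bar x+u+O(\mu)$. We claim that, for any such $u$,

$$W_\mu(x)=-\mu|I_+|+w_\mu(u)+\sum_{i\in I_+}\lambda_is_i(x)+o(\mu).\tag{3.17}$$

No bound on $u/\sqrt\mu$ is assumed.

Put $y'=P_L(y-\bar x)$, so that $y'=y-\bar x+O(\mu)$ by (3.16). For $i\in I_0$ we have $\mu/s_i(y)=\lambda_i\to0$. Therefore $\sigma_i(y')=(1+\eta_i)s_i(y)$ with $\eta_i\to0$. Projecting (3.3) onto $L$ gives

$$P_L\Big[Mu+Q(y'-u)+\sum_{i\in I_0}\lambda_ia_i\Big]=O(\mu).$$

Subtract (3.13) and take the inner product with $y'-v$. With $t_i=\sigma_i(v)/s_i(y)>0$, the result is

$$\|y'-v\|_Q^2+\mu\sum_{i\in I_0}\frac{(t_i-1)(t_i-1-\eta_i)}{t_i}=O(\mu)\|y'-v\|.$$

Young's inequality then yields

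$$\frac{\alpha}{2\mu}\|y'-v\|^2+\sum_{i\in I_0}\frac{(t_i-1)(t_i-1-\eta_i)}{t_i}\le O(\mu).$$

Once $|\eta_i|\le1/2$, the $i$th summand is at least $-2\eta_i^2$. Hence every term on the left tends to zero, which forces $y'-v=o(\sqrt\mu)$ and $t_i\to1$. It follows that

$$v-u=d+o(\sqrt\mu),\qquad \frac{\sigma_i(u)}{\sigma_i(v)}=\frac{s_i(x)+O(\mu)}{t_is_i(y)}=\frac{s_i(x)}{s_i(y)}+o(1)\quad(i\in I_0).$$

Comparing (3.4) with (3.14) proves (3.17).

If global minimizers $x$ converge to $\bar x$, then (3.17) gives $W_\mu(x)\ge-\mu\kappa(\bar x)+o(\mu)$.

For the upper bound, take any $\bar x\in S$ and $u_0\in K$, and put $u=\sqrt\mu\,u_0$ and $x=\bar x+u$. For small $\mu$ we have $x\in\Phi$, so $F(\bar x)^T(z-x)\ge0$ for all $z\in X$. By (3.12), $V_\alpha(x)\le\|Mu\|^2/(2\alpha)=O(\mu)$. Thus (3.17) applies, and its sum vanishes:

$$W_\mu(x)=\mu\big(w_1(u_0)-|I_+|\big)+o(\mu).$$

Therefore $\limsup\mu^{-1}\min_XW_\mu\le-\max_S\kappa$. Together with the lower bound, this proves (ii). □

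**Corollary 3.2** *If the costs and constraints are affine, every selected equilibrium has $m^*$ active constraints and is a vertex of $X$. Computing a selected equilibrium is NP-hard, even for scalar players with bounds and one shared constraint.*

*Proof* Here $S$ is the optimal face of a linear program, and $\Lambda(x)$ is its dual solution set for every $x\in S$. So $I_+$ is constant on $S$, and $\kappa=(|I_+|+|I|)/2$ is maximal exactly where $|I|$ is. Such a point is a vertex of $S$, and hence of $X$.

Given positive integers $c_1,\dots,c_N$ and $B<\sum_\nu c_\nu$, consider the game

$$\theta^\nu(x)=-x^\nu,\qquad 0\le x^\nu\le c_\nu,\qquad \sum_\nu x^\nu\le B.$$

Its equilibria are the feasible points with $\sum_\nu x^\nu=B$. A selected equilibrium has $x^\nu\in\{0,c_\nu\}$ for all $\nu$ if and only if some subset of the $c_\nu$ sums to $B$. Deciding this is NP-complete [23]. □

We finally consider local solutions. By (3.1), every isolated equilibrium is a limit of local minimizers of $W_\mu$, so local selection is a question about nonisolated equilibria.

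Let $X$ be a box, and call a coordinate *free* at $x$ if it lies strictly between its bounds. A *second-order point* is a KKT point of $\min_XW_\mu$ at which $\nabla^2W_\mu$ is positive semidefinite on the free coordinates. The equality constraints of (2.2) have a nonsingular Jacobian in $(y,\lambda)$. Hence this is the weak second-order necessary condition (WSONC) of [1] after elimination of $(y,\lambda)$.

**Theorem 3.4** *Let Assumption 3.1 hold, let $X$ be described by the $2n$ bounds $l_j\le x_j\le r_j$, and let $Q$ be diagonal, as it is for scalar players.*

(i) *For every $\mu>0$ and every second-order point, the columns of $M$ indexed by the free coordinates are linearly independent.*

(ii) *Suppose also that $F$ is constant on $S$, as it is when $M$ is symmetric positive semidefinite. Then $S$ is a polytope, and for $\bar x\in S$ the following are equivalent:*

- (a) *$\bar x$ is a vertex of $S$;*
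- (b) *$\bar x$ is a limit of local minimizers of $W_\mu$ on $X$ as $\mu\to0^+$;*
- (c) *$\bar x$ is a limit of second-order points as $\mu\to0^+$.*

*Proof* (i) Write $Q=\operatorname{diag}(q_j)$, $z=x-Q^{-1}F(x)$ and $\varphi_j(t)=-\log(t-l_j)-\log(r_j-t)$. The inner problem separates into the equations $q_j(z_j-y_j)=\mu\varphi_j'(y_j)$. So $y_j$ is a smooth function of $z_j$ with $0<y_j'<1$. With $\rho_j(z_j)=z_j-y_j$, (3.12) becomes

$$W_\mu(x)=\frac12F(x)^TQ^{-1}F(x)-\frac12\sum_jq_j\rho_j(z_j)^2.\tag{3.18}$$

We have $\rho_j'>0$ and

$$q_j\rho_j=\mu\varphi_j'(y_j),\qquad q_j\rho_j''=\mu\varphi_j'''(y_j)(y_j')^3.$$

The functions $\varphi_j'$ and $\varphi_j'''$ have the same sign, so $(\rho_j^2)''>0$. If $Me=0$ and $e\ne0$, then (3.18) gives

$$e^T\nabla^2W_\mu(x)e=-\frac12\sum_jq_j(\rho_j^2)''e_j^2<0.$$

At a second-order point, no such $e$ can be supported on the free coordinates.

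(ii) Any $x,x'\in S$ satisfy $(x-x')^TM(x-x')\le0$. For symmetric positive semidefinite $M$ this gives $F(x)=F(x')$. Whenever $F=\bar F$ on $S$, the set

$$S=\{x\in X\mid F(x)=\bar F,\ \bar F^Tx=\min_{x'\in X}\bar F^Tx'\}\tag{3.19}$$

is a polytope.

Clearly (b) implies (c). Assume (c) and let $\bar x\pm e\in S$. Then $Me=0$, and $e$ is supported on coordinates that are free at $\bar x$, hence also at nearby points. By (i), $e=0$. This proves (a).

Assume (a). Choose a closed ball $U$ centered at $\bar x$ such that $I(x)\subseteq I(\bar x)$ on $U\cap X$, and let $x$ minimize $W_\mu$ over $U\cap X$. To prove (b), it suffices to show that $x\to\bar x$. Suppose that a subsequence converges to $\hat x\ne\bar x$. Since $W_\mu(x)\le W_\mu(\bar x)\le0$, Lemma 3.2 gives $\hat x\in S$ and $d=O(\sqrt\mu)$.

Put $e=\bar x-\hat x$ and $J=\{j\mid e_j\ne0\}$. Then $Me=0$, and all coordinates in $J$ are free at $\hat x$. At least one of them is not free at $\bar x$, since otherwise (3.19) would give $\bar x\pm te\in S$ for small $t$. Let $\tilde x=x+te$, with $t$ the largest feasible step. Then $t\to1$ and $\tilde x\to\bar x$, so eventually $\tilde x\in U\cap X$. Also $F(\tilde x)=F(x)$.

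For $j\in J$ we have $y_j\to\hat x_j\in(l_j,r_j)$. Hence

$$\rho_j(z_j)=O(\mu),\qquad F_j(x)=-q_j(d_j+\rho_j(z_j))=O(\sqrt\mu).$$

Let $\tilde z$ and $\tilde y$ correspond to $\tilde x$. Along a further subsequence, a fixed coordinate $j\in J$ of $\tilde x$ is at a fixed bound, so $\tilde z_j$ is within $O(\sqrt\mu)$ of that bound. If $\rho_j(\tilde z_j)=o(\sqrt\mu)$ along a subsequence, then $\tilde y_j$ is also within $O(\sqrt\mu)$ of the bound. But then $q_j|\rho_j(\tilde z_j)|=\mu|\varphi_j'(\tilde y_j)|$ is at least a positive multiple of $\sqrt\mu$, a contradiction.

Thus $\rho_j(\tilde z_j)^2\ge c\mu$ for some $c>0$, and (3.18) gives

$$W_\mu(\tilde x)-W_\mu(x)\le-\tfrac12q_jc\mu+O(\mu^2)<0.$$

This contradicts the choice of $x$. □

## 4 Examples

The first example compares the expansions with the computations in [1]. The others mark the limits of the theorems.

**Example 4.1** Example 4.1 of [1] has costs $(x_1-1)^2$ and $(x_2-\frac12)^2$, the constraint $x_1+x_2\le1$, and the equilibrium $\bar x=(\frac34,\frac14)$. Its feasible set is unbounded, but $W_\mu(\bar x)$ can be computed directly. For $\alpha=1$ we find $d=-(t,t)$, where $t>0$ and $6t^2+t=\mu$. Therefore

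$$W_\mu(\bar x)=-\tfrac12(\mu+t)=-\mu+3\mu^2+O(\mu^3),$$

in agreement with the value $R(\bar x)=3$ given by (3.7).

At $\mu=0.05$ this value is $-0.045135$, and Table 1 of [1] reports $0.045135$ at $\epsilon=0.1$. This suggests that the tables list $|W_\mu|$ with $\mu=\epsilon/2$. On that reading, the rows of Table 6 give $|W_\mu|/\mu=2.43$, $2.27$, $2.50$ and $50.6$, the last presumably dominated by solver tolerance. The equilibrium in that example has $|I_+|=2$ and $|I_0|=1$, so $h=5/2$.

**Example 4.2** The factor $1/2$ in Theorem 3.1 is sharp. Take two scalar players with $\theta^1=\theta^2=-x_1x_2$ on $[0,1]^2$. List each lower bound $2k-1$ times and each upper bound $k$ times. Then $S=\{(0,0),(1,1)\}$.

The point $(1,1)$ is strictly complementary, so $\kappa(1,1)=2k$. At the origin, $I_+=\emptyset$ and $K=\Re^2_+$. For $u\in K$ we have $Mu\le0$, and (3.13) gives $v-u>0$. By (3.15), $\kappa(0,0)=2k-1$. Hence the only selected equilibrium is $(1,1)$. It has $2k$ active constraints, whereas $m^*=4k-2$.

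**Example 4.3** Constancy of $F$ on $S$ cannot be replaced by monotonicity in Theorem 3.4(ii). Let player 1 choose $x_1\in[-2,2]$, let player 2 choose $(x_2,x_3)\in[0,1]^2$, and put

$$\theta^2=-\theta^1=x_2(1+x_1)+x_3(1-x_1).$$

Here $Q=\alpha E$ and $S=[-1,1]\times\{(0,0)\}$. Every equilibrium has two active constraints, and it is strictly complementary exactly when $|x_1|<1$. By Theorem 3.2, neither vertex of $S$ is selected.

**Example 4.4** On a general polytope, a selected equilibrium need not be a vertex of $S$, even for scalar players with a convex quadratic potential. Take $\alpha=1$ and

$$\theta^1=\theta^2=\tfrac12(x_1+x_2)^2,\qquad\theta^3=0.$$

The constraints are $x_1\ge0$, listed $k=200$ times, together with

$$s_0=1+x_2\ge0,\qquad s_\pm=1\pm x_3-x_1-2x_2\ge0.$$

Then $S=\{(t,-t,z)\mid0\le t\le1,\ |z|\le1+t\}$. We show that every selected equilibrium has the form $(0,0,z)$ with $|z|<1$.

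Put $\gamma=\sqrt2-1$, $\beta=\lambda_++\lambda_-$, $\tau=d_1/y_1\le1$ and $\xi=d_2+\gamma d_1$. Equation (3.3) reads

$$x_1+x_2+2d_1=\frac{k\mu}{y_1}-\beta,\qquad x_1+x_2+2d_2=\lambda_0-2\beta,\qquad d_3=\lambda_+-\lambda_-.\tag{4.1}$$

Subtracting the first two equations and multiplying by $d_1$ gives

$$2\sqrt2\,d_1^2-2d_1\xi=2d_1(d_1-d_2)=k\mu\tau+(\beta-\lambda_0)d_1.\tag{4.2}$$

Let

$$T=\sum_\pm\lambda_\pm(s_\pm(y)-s_\pm(x))=d_3^2-\beta(d_1+2d_2),$$

and note that $T\le2\mu$. Insert the identity $d_1^2+d_2^2=2\gamma d_1(d_1-d_2)+\xi^2$ and (4.2) into (3.2). For $\Delta:=W_\mu(x)+(1-\gamma)k\mu$ we obtain the two expressions

$$\Delta=(1-\gamma)k\mu(1-\tau)+\xi^2-\lambda_0\xi+\gamma\beta d_1+\tfrac12d_3^2-T,\tag{4.3}$$

$$\Delta=(1-\gamma)k\mu(1-\tau)+(1-\gamma)\beta d_1+\xi^2+(2\beta-\lambda_0)\xi-\tfrac12d_3^2.\tag{4.4}$$

First take $x=(0,2\gamma D,0)$, where $D>0$ and $2\sqrt2D^2=k\mu$. Then $V_\alpha(x)=O(\mu)$, so $\beta$ and $\lambda_0$ are $O(\mu)$ by Lemma 3.2. From (4.1), $d_1=D+O(\mu)$ and $\xi=O(\mu)$. Since $\tau=1$, (4.4) gives $\Delta=O(\mu^{3/2})$.

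Now let $x$ be a convergent sequence of global minimizers, so that $\Delta\le O(\mu^{3/2})$. By (3.2), $W_\mu(x)\ge-k\mu\tau-3\mu$. Hence, for small $\mu$,

$$\tau\ge1-\gamma-3/k-o(1)>1/2.$$

Thus $0\le x_1<y_1<2d_1\to0$. The limit has the form $(0,0,z)$, and $\lambda_0=O(\mu)$.

For small $\mu$, (4.3) gives $\xi^2+\gamma\beta d_1\le3\mu$. The left side of (4.2) is at most $4d_1^2+\xi^2$. So $4d_1^2\ge(k/2-4)\mu$, that is, $d_1^2\ge24\mu$. Consequently

$$\beta/d_1\le3\mu/(\gamma d_1^2)<0.31.$$

Completing the square in (4.4) and using $|d_3|\le\beta$, we find

$$\Delta\ge(1-\gamma)\beta d_1-\tfrac32\beta^2-O(\mu^2)\ge\tfrac1{10}\beta d_1-O(\mu^2).$$

It follows that $\beta=O(\mu)$. So $s_\pm(y)$ stay away from zero, and $|z|<1$.

The same bounds give $\mu^{-1}\min_XW_\mu\to-(2-\sqrt2)k$. Hence $\max_S\kappa$ is irrational, and $\kappa$ cannot be replaced by $h$ in Theorem 3.3.

## 5 Remarks

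The smoothing of [1] adds a reward for active constraints to the Nikaido-Isoda value function. Generically, its global solutions first maximize the number of active constraints and then minimize $R$. The outcome therefore depends on the inequalities used to describe $X$, and repeating a constraint increases its weight. Two questions remain open.

(i) When $S^*=\emptyset$ and Assumption 3.1 fails, we have only the bounds of Theorem 3.1. It would be useful to have an exact criterion for analytic data, and a tie-breaking rule among degenerate maximizers of $\kappa$.

(ii) Theorems 3.1-3.3 concern global solutions, which a local solver need not find. Theorem 3.4 describes the equilibria that attract second-order points for a class of games on boxes. We do not know the corresponding description under general shared constraints.

## References

1. Lai, J-F, Hou, J, Wen, Z-C: A smoothing method for a class of generalized Nash equilibrium problems. J. Inequal. Appl. **2015**, 90 (2015)
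2. von Heusinger, A, Kanzow, C: Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions. Comput. Optim. Appl. **43**, 353-377 (2009)
3. Facchinei, F, Jiang, H, Qi, L: A smoothing method for mathematical programs with equilibrium constraints. Math. Program. **85**, 107-134 (1999)
4. Fukushima, M, Pang, JS: Convergence of a smoothing continuation method for mathematical programs with complementarity constraints. In: Ill-Posed Variational Problems and Regularization Techniques, pp. 99-110. Springer, Berlin (1999)
5. Bouza, G, Still, G: Mathematical programs with complementarity constraints: convergence properties of a smoothing method. Math. Oper. Res. **32**, 467-483 (2007)
6. Stein, O, Still, G: Solving semi-infinite optimization problems with interior point techniques. SIAM J. Control Optim. **42**, 769-788 (2003)
7. Jiang, X, Li, J, Hong, M, Zhang, S: A barrier function approach for bilevel optimization with coupled lower-level constraints: formulation, approximation and algorithms. arXiv:2410.10670 (2024)
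8. Hong, T, Grigas, P: A barrier-metric first-order method for linearly constrained bilevel optimization. arXiv:2605.11476 (2026)
9. Facchinei, F, Pang, JS: Finite-Dimensional Variational Inequalities and Complementarity Problems, vols. I and II. Springer, New York (2003)
10. Tatarenko, T, Hacker, LW: Tikhonov regularization for monotone v-GNE problems with non-linear constraints. arXiv:2611.36188 (2026)
11. Adler, I, Monteiro, RDC: Limiting behavior of the affine scaling continuous trajectories for linear programming problems. Math. Program. **50**, 29-51 (1991)
12. Benenati, E, Ananduta, W, Grammatico, S: Optimal selection and tracking of generalized Nash equilibria in monotone games. arXiv:2203.07765 (2022)
13. Beck, M, Stein, O: Semi-infinite models for equilibrium selection. Minimax Theory Appl. **9**, 1-18 (2024)
14. Leal, L: Which Nash equilibrium? Solver-dependent selection on zero-sum Nash polytopes. arXiv:2606.28308 (2026)
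15. Anzellotti, G, Baldo, S: Asymptotic development by Γ-convergence. Appl. Math. Optim. **27**, 105-123 (1993)
16. Attouch, H: Viscosity solutions of minimization problems. SIAM J. Optim. **6**, 769-806 (1996)
17. Wright, SJ, Orban, D: Properties of the log-barrier function on degenerate nonlinear programs. Math. Oper. Res. **27**, 585-613 (2002)
18. Goldman, AJ, Tucker, AW: Theory of linear programming. In: Linear Inequalities and Related Systems, pp. 53-97. Princeton University Press, Princeton (1956)
19. Hoffman, AJ: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263-265 (1952)
20. Drusvyatskiy, D, Lewis, AS: Generic nondegeneracy in convex optimization. Proc. Am. Math. Soc. **139**, 2519-2527 (2011)
21. Harsanyi, JC: Oddness of the number of equilibrium points: a new proof. Int. J. Game Theory **2**, 235-250 (1973)
22. Harsanyi, JC, Selten, R: A General Theory of Equilibrium Selection in Games. MIT Press, Cambridge (1988)
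23. Garey, MR, Johnson, DS: Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman, San Francisco (1979)
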